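# Constrained No-Regret Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a decision maker who is penalized whenever the empirical frequency of his actions leaves a given polytope. Du and Lehrer proved that, for every $\varepsilon>0$, he can avoid all violations after a deterministic grace period while keeping his average regret within $O(T^{-\frac{1-\varepsilon}{2}})$. We give a short, self-contained proof. The strategy keeps one token account per action and follows a single two-case rule. Its analysis needs no division of time into intervals, and no concentration or maximal inequality. It shows that: (i) after a fixed opening sequence no violation ever occurs; (ii) the convergence rate is $O(T^{-\frac12})$, which removes the $\varepsilon$, as Du and Lehrer asked.

**JEL classification.** C61, C72, D81, D83

**Keywords.** constrained no-regret, regret matching, empirical frequency, on-line learning

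## 1 Introduction

In no-regret learning, a decision maker (DM) repeatedly picks an action without knowing which state an adversary has selected. He holds no beliefs about the states. He judges his play in hindsight, by comparing his average payoff with that of the best strategy in some reference class.

Du and Lehrer [4] added a restriction motivated by trading and market-making rules. The empirical frequency of the DM's actions must lie in a given polytope, and the reference class consists of the mixed actions in that polytope. Since violations may be penalized arbitrarily heavily, it is not enough to make them unlikely. From some deterministic time on they must be impossible. This is the difficulty: the DM has to randomize in order to avoid regret, and an unlucky run of draws can take him out of the polytope.

The main theorem of [4] states that both goals can be met. Its proof cuts time into geometrically growing intervals of three blocks each. A periodic sequence of actions first creates slack. A no-regret strategy then runs until it has used up too much of that slack, and the periodic sequence fills the remaining time. Azuma's inequality and a union bound control the chance of an interruption. Legality and regret are checked separately for each kind of block.

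Our strategy gives every action an account and charges one token for playing it. If all actions are affordable, the DM draws from a no-regret mixed action and divides one new token among the accounts. If not, he plays the action with the largest balance and divides $1+\delta$ new tokens. Non-negative balances certify that the history is legal, and the total balance counts the rounds of the second kind. Expanding a square bounds the balances, and hence the number of these rounds. We obtain (i) no violations after a deterministic grace period, and (ii) a convergence rate of $O(T^{-1/2})$.

### 1.1 Related literature

No-regret strategies go back to Hannan [7] and Blackwell [1]; see Cesa-Bianchi and Lugosi [3] for a general account. Our baseline is the regret matching of Hart and Mas-Colell [8], applied to the extreme points of the polytope, essentially as in [4]. That procedures of this kind also have non-negative regret is a known phenomenon (see Gofer and Mansour [6]). Mannor *et al.* [9] studied sample path constraints that need to hold only asymptotically.

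Interrupting a learning algorithm when a constraint is in danger is an established idea. Wu *et al.* [12] use it for conservative bandits. Patil *et al.* [10] guarantee each arm of a stochastic bandit a minimal frequency by playing the arm with the largest deficit whenever some deficit is too large. A largest-deficit rule also appears in on-line apportionment (Cembrano *et al.* [2]). Our accounts resemble the token buckets of communication networks. Analyzing a largest-balance rule through the drift of a sum of squares is standard in queueing theory (Tassiulas and Ephremides [11]).

Apart from [4], the closest work is that of Fournier *et al.* [5] on approachability with constraints. They switch to a safe action near the boundary of a convex set, show that the number of such rounds is of order $\sqrt T$, and so retain Blackwell's rate. We share this outline. Their theorem requires a *pure* safe action, which the present model need not have. Their count of the interruptions uses a geometric inequality and an estimate of the approachability error at the random time of the last interruption. What we add is the accounting scheme. It needs neither a safe action nor a periodic substitute for one, and it reduces the count to a one-step inequality.

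### 1.2 The structure of the paper

Section 2 recalls the model and demonstrates the strategy on an example. Section 3 reviews regret matching, with a proof. The theorem is stated and proved in Section 4, and Section 5 discusses extensions. The proofs of two lemmas are in the Appendix.

## 2 The Model

### 2.1 A dynamic decision problem with constraints

The model is that of [4]. There are a finite set $A$ of actions, a finite set $B$ of states, and a payoff function $f:A\times B\to[0,1]$. We extend $f$ linearly to the set $\Delta(A)$ of mixed actions. A *strategy* $\sigma$ maps each finite history of actions and states to $\Delta(A)$. Together with a sequence of states $\vec b=(b_1,b_2,\dots)$, it determines the distribution of the actions $a_1,a_2,\dots$. Expectations refer to this distribution. We write $\mathbf 1_a\in\mathbb R^A$ for the unit vector of $a$, and $\|\cdot\|$ for the Euclidean norm.

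The constraints are given by a polytope
$$K=\{p\in\Delta(A);\ \mathbf Cp\le\mathbf w\},$$
assumed to have non-empty interior relative to $\Delta(A)$.

**Definition 1.** A sequence $(a_1,\dots,a_T)$ is *legal* if $\frac1T\sum_{t=1}^T\mathbf 1_{a_t}\in K$. A *penalty function* is any real function $F$ on finite sequences of actions that vanishes on the legal ones.

Given $F$ and $\vec b$, the constrained regret at time $T$ is
$$R_T=\frac1T\Big(\sum_{t=1}^Tf(a_t,b_t)-\max_{p\in K}\sum_{t=1}^Tf(p,b_t)-\sum_{t=1}^TF(a_1,\dots,a_t)\Big).$$
We keep the sign convention of [4], so negative values are bad for the DM.

**Definition 2.** A strategy is *constrained no-regret* if $\liminf_{T\to\infty}\mathbb E(R_T)\ge0$ for all $F$ and $\vec b$.

### 2.2 An illustrative example

We borrow the example of [4]. The actions $L$ and $R$ pay $0$ and $1$, and $R$ may be used in at most half of the rounds. The DM would like to toss a fair coin, but the coin may show $R$ too often.

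Open two empty accounts, one for $L$ and one for $R$. When both hold at least one token, toss the coin and deposit $(\frac12,\frac12)$. Otherwise, play the action with the larger balance ($L$ in case of a tie) and deposit $(1,\frac12)$. In either case, withdraw one token from the account of the action played.

Play opens with $L,R,L,L$, after which the balances are $(1,1)$. Their sum never decreases, so from then on the richer account can always pay, and no balance becomes negative. The balance of $R$ at time $T$ is $T/2$ minus the number of plays of $R$. Hence the constraint holds.

Each interruption of the coin tossing adds half a token to the total, which leaves more room for later tosses. Lemma 2 below shows that the expected number of interruptions up to time $T$ is $O(\sqrt T)$.

## 3 Vector payoffs and regret matching

We first construct mixed actions $p_t\in K$ that have no regret. At this stage no pure actions are drawn.

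Let $V$ be the finite set of extreme points of $K$. Define vectors $g_t,r_t\in\mathbb R^V$ by
$$g_t(v)=f(v,b_t)-f(p_t,b_t),\qquad r_0=0,\qquad r_t=r_{t-1}+g_t.$$
Here $p_t$ is the average of the points of $V$ with weights proportional to the positive part $r_{t-1}^+$. If $r_{t-1}^+=0$, then $p_t$ is a point of $V$ that maximizes $r_{t-1}$. Ties are broken by a fixed order, here and below. Thus $p_t$ depends only on $b_1,\dots,b_{t-1}$.

**Lemma 1.** *For every $\vec b$ and $T$,*
$$0\le\max_{p\in K}\sum_{t=1}^T\big(f(p,b_t)-f(p_t,b_t)\big)\le\sqrt{|V|\,T}.$$

*Proof.* By linearity, the maximum equals $\max_v r_T(v)$. The choice of $p_t$ gives $\langle r_{t-1}^+,g_t\rangle=0$. Therefore
$$\|r_t^+\|^2\le\|r_{t-1}^++g_t\|^2\le\|r_{t-1}^+\|^2+|V|,$$
and the upper bound follows.

The lower bound is by induction. If $\max_v r_{t-1}(v)\ge0$, then $p_t$ is an average of points $v$ with $r_{t-1}(v)\ge0$. One of them has $g_t(v)\ge0$, and so $r_t(v)\ge0$. □

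## 4 Existence of a constrained no-regret strategy

We prove the following strengthening of the main theorem of [4].

**Theorem 1.** *There are a strategy $\sigma$ and constants $T_0$ and $c$ with the following properties.*

*(i) For every $\vec b$, with probability 1, $(a_1,\dots,a_T)$ is legal for all $T\ge T_0$.*

*(ii) For every penalty function $F$ there is a constant $c_F$ such that, for all $\vec b$ and $T$,*
$$|\mathbb E(R_T)|\le\frac{c}{\sqrt T}+\frac{c_F}{T}.$$

In particular, $\lim_{T\to\infty}\mathbb E(R_T)=0$, and $\mathbb E(R_T)\ge-O(T^{-\frac{1-\varepsilon}{2}})$ for every $\varepsilon>0$. This is Theorem 2 of [4], with one strategy serving for all $\varepsilon$.

### 4.1 The main idea of the proof

When the DM randomizes, each account receives exactly what it is expected to pay. When he cannot randomize, he deposits a surplus of $\delta$ and charges the richest account. In both cases the expected sum of the squared balances grows by at most a constant. The expected total balance is therefore $O(\sqrt T)$. But the total balance is exactly $\delta$ times the number of rounds in which he did not randomize, so these rounds are few.

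The surplus is deposited in the direction of an interior point of $K$. It is small enough that the history is legal however the unspent tokens are distributed among the accounts.

### 4.2 The proof of Theorem 1

Let $m$ be the center of a ball, in the hyperplane $\sum_a x(a)=1$, that is contained in $K$. Since $\Delta(A)$ is bounded, there is $\delta\in(0,1]$ such that
$$(1+\delta)m-\delta x=m+\delta(m-x)\in K\qquad\text{for every }x\in\Delta(A).\tag{1}$$
(In Section 2.2, $m=(\frac23,\frac13)$ and $\delta=\frac12$.)

**The strategy:** The DM keeps a vector of balances $z_t\in\mathbb R^A$, starting from $z_0=0$.

- If $z_{t-1}(a)\ge1$ for all $a$, round $t$ is *free*. He draws $a_t$ from $p_t$ and sets
$$z_t=z_{t-1}+p_t-\mathbf 1_{a_t}.$$
- Otherwise, round $t$ is *forced*. He plays an action $a_t$ that maximizes $z_{t-1}$ and sets
$$z_t=z_{t-1}+(1+\delta)m-\mathbf 1_{a_t}.$$

The sequence $p_t$ of Section 3 is updated in every round, free or forced. Let $n_T$ be the number of forced rounds up to time $T$. Summing the coordinates gives
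$$\sum_{a\in A}z_T(a)=\delta n_T.\tag{2}$$

Put $\kappa=\sqrt{7|A|}/\delta$. The next two lemmas, proved in the Appendix, say that forced rounds are rare and that violations stop.

**Lemma 2.** *For every $\vec b$ and $T$, $\ \mathbb E(n_T)\le\kappa\sqrt T$.*

**Lemma 3.** *There is $T_0\le\kappa^2$ such that $(a_1,\dots,a_T)$ is legal for all $T\ge T_0$. Both $T_0$ and $(a_1,\dots,a_{T_0})$ are deterministic and do not depend on $\vec b$.*

Lemma 3 gives part (i) of the theorem.

**The regret:** Write
$$TR_T=\sum_{t=1}^T\big(f(a_t,b_t)-f(p_t,b_t)\big)-\max_{p\in K}\sum_{t=1}^T\big(f(p,b_t)-f(p_t,b_t)\big)-\sum_{t=1}^TF(a_1,\dots,a_t).$$
Whether a round is free is determined by the past. In the first sum, a free round contributes zero in conditional expectation, and a forced round contributes at most 1 in absolute value. By Lemma 2, the expectation of this sum is at most $\kappa\sqrt T$ in absolute value.

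The maximum lies in $[0,\sqrt{|V|T}]$ by Lemma 1. By Lemma 3, the last sum is bounded in absolute value by the constant $c_F=\sum_{t=1}^{T_0}|F(a_1,\dots,a_t)|$. This proves (ii) with $c=\kappa+\sqrt{|V|}$. □

## 5 Conclusions and Open Problems

### 5.1 Contributions

The paper makes two contributions. (i) It derives the theorem of Du and Lehrer from one rule, applied in every round, using no inequality deeper than Cauchy–Schwarz. (ii) It removes the $\varepsilon$ from their rate, which answers the first open problem in [4]. The exponent $\frac12$ cannot be improved in general, since it is already optimal when $K=\Delta(A)$ (see [3]).

The proof applies unchanged if the adversary chooses $b_t$ as a function of the history before round $t$. Indeed, Lemmas 1 and 3 hold along every path, and the remaining estimates are conditional on the past.

Lemmas 2 and 3 use only Eq. (1), the convexity of $K$, and the fact that $p_t\in K$ is determined by the past. Thus $K$ may be any compact convex set with non-empty relative interior in $\Delta(A)$. One then takes $p_t$ from Zinkevich's projected gradient method [13], whose total regret against $K$ is at most $O(\sqrt T)$ uniformly in $\vec b$. This gives part (i) and the bound $\mathbb E(R_T)\ge-O(T^{-1/2})$.

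### 5.2 Open Problems

**Thin constraint sets.** Our bounds on the regret and on the grace period grow like $1/\delta$ and $1/\delta^2$. We have not tried to optimize them. What is the best possible dependence on the width of $K$?

**Non-convex constraints.** The second question of [4], on non-convex sets, is not addressed here. Convexity is essential to the last step in the proof of Lemma 3.

## 6 Appendix

**Proof of Lemma 2.** Let $y_t=z_t-z_{t-1}$. The deposit is a non-negative vector of norm at most 2, so $\|y_t\|^2\le 2^2+1=5$.

In a free round, $y_t$ has conditional expectation zero given the past, and so does $\langle z_{t-1},y_t\rangle$.

In a forced round, choose $a$ with $z_{t-1}(a)<1$. By Eq. (1), $q=(1+\delta)m-\delta\mathbf 1_a$ is a probability vector. Since $a_t$ has the largest balance, $\langle z_{t-1},q\rangle\le z_{t-1}(a_t)$. Hence
$$\langle z_{t-1},y_t\rangle=\langle z_{t-1},q\rangle-z_{t-1}(a_t)+\delta z_{t-1}(a)\le1.$$

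Expanding $\|z_{t-1}+y_t\|^2$ now gives $\mathbb E\|z_t\|^2\le\mathbb E\|z_{t-1}\|^2+7$. By Eq. (2) and Cauchy–Schwarz,
$$\delta\,\mathbb E(n_T)=\mathbb E\sum_{a\in A}z_T(a)\le\sqrt{|A|\,\mathbb E\|z_T\|^2}\le\sqrt{7|A|T}.\qquad\square$$

**Proof of Lemma 3.** Let $T_0\ge1$ be the length of the initial run of forced rounds. These rounds use neither randomization nor the states, so $T_0$ and the actions played in them are fixed in advance. For every integer $T\le T_0$ we have $n_T=T$, and Lemma 2 gives $T\le\kappa^2$. Thus $T_0\le\kappa^2$.

Round $T_0+1$ is free, so all coordinates of $z_{T_0}$ are at least 1. By Eq. (2), the total balance is at least $|A|$ from then on, and so the largest balance is at least 1. Therefore, in every later round, free or forced, the account that is charged holds at least one token. Deposits are non-negative, so $z_T\ge0$ for all $T\ge T_0$.

For such $T$, Eq. (2) shows that $x=z_T/(\delta n_T)$ belongs to $\Delta(A)$. The tokens spent are those deposited minus those remaining:
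$$\sum_{t=1}^T\mathbf 1_{a_t}=\sum_{\text{free }t\le T}p_t+n_T(1+\delta)m-z_T=\sum_{\text{free }t\le T}p_t+n_T\big((1+\delta)m-\delta x\big).$$
By Eq. (1), the right-hand side is a sum of $T$ points of $K$. Since $K$ is convex, $(a_1,\dots,a_T)$ is legal. □
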